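# The least information loss in linear reductions of $M$-dependent random fields to white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test an $M$-dependent random field for a constant mean, Görz and Fried average over $l\times l$ subblocks after deleting $M$ rows and columns from each. The averages are independent, but under white noise a share of about $2M/l$ of the information is lost. We determine how far this cut-off method can be improved by fixed reductions that are valid for all stationary $M$-dependent noise and return at least as many values, with equal variances. If these values are linear and independent, or monotone and uncorrelated, nothing can be gained at Gaussian white noise. If they are linear and merely uncorrelated, the least loss under white noise is asymptotic to $\pi M^2/l^2$ as $l\to\infty$ with $M$ fixed. Such values are i.i.d. for Gaussian noise, and they suffice for the variance-based test under $4+\delta$ moments. The least loss has exact order $l^{-2}$ for every positive spectral density, and we find the constant when the density is also separable. For a single moving filter, with $l$ a multiple of $M$, we obtain the exact optimum under white noise. For $M=1$ and $l=5$ the least loss is 20%, compared with 36% for the cut-off method.

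## 1. Introduction

Neighboring pixels of an image are usually correlated, whereas many tests for structural changes are calibrated for independent data. One remedy is to reduce the image to a smaller field that is free of correlation. We study the cost of this step in the model

$$X_x=\mu(x/n)+Y_x,\qquad x\in\{1,\dots,n\}^2,$$

where $\mu$ is the location function and $Y$ is a stationary $M$-dependent field with unknown covariances.

Kirch et al. (2023) and Makogin and Nguyen (2024) treat change detection for $M$-dependent fields directly. Görz and Fried (2025), building on Schmidt (2024), develop tests for independent data and extend them by the *cut-off method*. It splits the field into $l\times l$ subblocks and averages the $(l-M)^2$ observations in one corner of each. No covariance has to be estimated. For $M=1$ and $l=3,4,5$, they note that 55.6%, 43.8% and 36% of the data remain unused. Leaving gaps between blocks is a classical device, see Hoeffding and Robbins (1948) or the spaced batch means of Fox et al. (1991). We have not found an earlier result on whether the resulting loss is necessary.

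We show that the answer depends on what is asked of the reduced field. For linear statistics, independence under every noise distribution forces gaps. Uncorrelatedness does not, and the least loss then drops from order $l^{-1}$ to order $l^{-2}$. Our main result gives a lower bound for all such linear reductions and a construction that matches it, including the constant, for positive separable spectral densities.

Similar orthogonality conditions occur for sequences with a zero correlation zone (Tang et al., 2000) and in quantum error correction. There the main question is how many orthogonal vectors exist, while we ask how much of the mean they retain. We borrow the dimension count used for higher-rank numerical ranges (Choi et al., 2006) and the use of disjoint frequency sets with a common barycenter (Knill et al., 2000). Other borrowed ideas are credited where they appear.

Section 2 defines reductions and shows when the cut-off method is optimal. Section 3 contains the main theorem, and Section 4 gives exact results for a single filter. Section 5 translates the loss into the local power of the variance-based test. Section 6 concludes, and three proofs are deferred to the appendix.

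## 2. Data situation and the cut-off method

Throughout, $M\ge1$ is fixed and known, $l>M$ is an integer, and $|h|$ is the maximum norm of a lag $h\in\mathbb Z^2$.

**Assumption 1.** The field $(Y_x)_{x\in\mathbb Z^2}$ is strictly stationary and centered, with finite variance. Its restrictions to any two index sets at distance greater than $M$ are independent.

Let $\gamma$ be the autocovariance function and $f(\theta)=\sum_{|h|\le M}\gamma(h)e^{ih\cdot\theta}$ the spectral density. We assume that the long-run variance $f(0)$ is positive. White noise corresponds to $f\equiv1$.

A *reduction* with period $P$ and size $K$ produces the outputs

$$Z_{j,k}=F_k\big((X_{Pj+x})_x\big),\qquad j\in\mathbb Z^2,\quad k=1,\dots,K.$$

Each $F_k$ depends on finitely many coordinates and increases by $c$ when $c$ is added to all of them. The windows may overlap and may be arbitrarily large. We call the reduction

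- *linear* if $F_k(y)=\sum_xu_k(x)y_x$, so that $\sum_xu_k(x)=1$;
- *monotone* if each $F_k$ is nondecreasing in every coordinate, as are means, medians and trimmed means;
- *de-correlating* if, for a constant mean and every noise satisfying Assumption 1, the outputs are uncorrelated and have a common variance.

The *efficiency* of a de-correlating reduction is

$$e=\frac{K\,f(0)}{P^2\operatorname{Var}(Z_{0,1})},$$

and $1-e$ is its *loss*. For a linear reduction it depends on the noise only through $f$, and we write $e(f)$. If the noise is also Gaussian, the outputs are i.i.d., and $e(f)$ is the retained share of the Fisher information on the mean per pixel. Section 5 gives an interpretation without normality.

The cut-off method has $P=l$, $K=1$ and $e(1)=(1-M/l)^2$. For general $f$, a direct computation gives

$$1-e(f)=\frac1{l\,f(0)}\sum_h(2M-|h_1|-|h_2|)\gamma(h)+O(l^{-2}).$$

The sum consists of integrals of $f$ against a Fejér kernel along the two axes. The loss therefore has exact order $l^{-1}$ whenever $f>0$. We compare this method with all reductions that return at least as many values, that is, with $K/P^2\ge l^{-2}$.

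**Theorem 1.** *Consider a de-correlating reduction with $K/P^2\ge l^{-2}$. Suppose that*

*(a) it is linear, and its outputs are pairwise independent for every noise satisfying Assumption 1, or*

*(b) it is monotone.*

*Then its efficiency at Gaussian white noise is at most $(1-M/l)^2$.*

The proof is in the appendix. Thus a better linear reduction needs negative weights, and its outputs cannot be independent for all noise distributions. Such reductions exist.

**Example 2.** Let $M=1$, $P=l=4$ and $K=1$. Put $u(x)=v(x_1)v(x_2)$ with

$$v=\tfrac1{64}(5,\,-5,\,0,\,4,\,20,\,20,\,20).$$

The sums $\sum_yv(y)v(y+h)$ vanish for $h=3,4,5$ and $h\ge7$. Hence the reduction is de-correlating. Its white noise efficiency is $(512/633)^2$, so the loss falls from 43.8% to 34.6%.

## 3. The least possible loss

Let $e_l^*(f)$ be the supremum of $e(f)$ over all linear de-correlating reductions with $K/P^2\ge l^{-2}$.

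By the Fejér–Riesz theorem, a positive even trigonometric polynomial $g$ in one variable, of degree at most $M$, can be written as

$$g(\theta)=|a(e^{i\theta})|^2,\qquad a(z)=a_0\prod_{j=1}^M(1-z_jz),\qquad |z_j|<1,$$

where $a$ has real coefficients and some $z_j$ may be zero. Define

$$\kappa(g)=\sum_{j=1}^M\frac{1-|z_j|^2}{|1-z_j|^2},\qquad \kappa_1=\kappa\big(f(\cdot,0)\big),\qquad \kappa_2=\kappa\big(f(0,\cdot)\big).$$

**Theorem 3.** *Let Assumption 1 hold with $f>0$. Then*

$$0<\liminf_{l\to\infty}l^2\big(1-e_l^*(f)\big)\le\limsup_{l\to\infty}l^2\big(1-e_l^*(f)\big)\le\pi\kappa_1\kappa_2 .$$

*If $f$ is separable, that is, $f(\theta)=g_1(\theta_1)g_2(\theta_2)$, then*

$$1-e_l^*(f)\sim\frac{\pi\kappa_1\kappa_2}{l^2}\qquad(l\to\infty).$$

*In particular, $1-e_l^*(1)\sim\pi M^2/l^2$.*

For example, the moving average with weights $(\rho/2)^{|h_1|+|h_2|}$, $|h|\le1$, and $|\rho|<1$ has $M=2$ and $g_1=g_2=(1+\rho\cos\theta)^2$. Its least loss is asymptotic to $4\pi(1-\rho)/((1+\rho)l^2)$.

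### 3.1. Notation

Frequencies are taken modulo $2\pi$. Let $\mathcal T$ be the space of real trigonometric polynomials $g(\theta)=\sum_{|h|\le M}g_he^{ih\cdot\theta}$ with $g(-\theta)=g(\theta)$. Every nonnegative element of $\mathcal T$ is the spectral density of a Gaussian field satisfying Assumption 1, and these elements span $\mathcal T$.

We write $\hat u(\theta)=\sum_xu(x)e^{ix\cdot\theta}$. The grid $\Gamma_P=(2\pi/P)\mathbb Z^2$ has $P^2$ points. For a linear reduction, put

$$S(g)=\frac1{4\pi^2}\int|\hat u_1|^2g\,d\theta,\qquad g\in\mathcal T,$$

so that $\operatorname{Var}(Z_{0,1})=S(f)$.

### 3.2. Motivation

A slowly varying mean is concentrated near frequency zero, so an efficient reduction must contain a combination of outputs with that spectrum. De-correlation forces all combinations of outputs to have the same normalized spectral moments up to order $M$. However, one output per $l^2$ pixels requires a frequency region of area $4\pi^2/l^2$. Some combination must therefore stay at a distance of order $1/l$ from zero. The following lemma quantifies this conflict.

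**Lemma 4.** *Consider a linear de-correlating reduction with period $P$ and size $K$. Let $p\in\mathcal T$ be nonnegative on $\Gamma_P$, with $p(0)>0$. If some translate $\omega+\Gamma_P$ contains fewer than $K$ points at which $p>f$, then $e(f)\le f(0)/p(0)$.*

*Proof.* Under the spectral density $g$,

$$\operatorname{Cov}(Z_{j,k},Z_{0,k'})=\frac1{4\pi^2}\int\hat u_k\overline{\hat u_{k'}}\,g\,e^{iPj\cdot\theta}d\theta .$$

Averaging a trigonometric polynomial over a translate of $\Gamma_P$ retains only its terms with frequencies in $P\mathbb Z^2$. De-correlation and linearity in $g$ therefore give

$$\frac1{P^2}\sum_{\theta\in\omega+\Gamma_P}\Big|\sum_kc_k\hat u_k(\theta)\Big|^2g(\theta)=S(g)\sum_k|c_k|^2 \tag{1}$$

for all $\omega$, $c\in\mathbb C^K$ and $g\in\mathcal T$.

Take $\omega=0$, $g=p$ and $c=(1,\dots,1)$. Keeping only the term $\theta=0$ yields $S(p)\ge Kp(0)/P^2$.

Next take the translate from the hypothesis. There is a $c\ne0$ such that $\sum_kc_k\hat u_k$ vanishes at all its points with $p>f$. Then (1) with $g=f-p$ gives $S(f)\ge S(p)$. The two inequalities prove the claim. ∎

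The constant $\kappa$ comes from an extremal problem in one variable.

**Lemma 5.** *Let $g>0$ be an even trigonometric polynomial of degree at most $M$, and let $\kappa=\kappa(g)$.*

*(a) For every $\varepsilon\in(0,1)$ there is a continuous function $\psi$ on the circle such that $g\psi$ is an even trigonometric polynomial of degree at most $M$, $0\le\psi(\theta)<1$ for $\theta\neq0$, and $\psi(\theta)=1-A\theta^2+o(\theta^2)$ with $A\ge(1-\varepsilon)\kappa^2/4$.*

*(b) There is a measure $\tau_g$ with finitely many atoms, none of them at $0$, such that $\int g\,d\tau_g=g(0)\kappa^2/2$ and*

$$p''(0)\le\int p\,d\tau_g$$

*for every nonnegative trigonometric polynomial $p$ of degree at most $M$ with $p(0)=0$.*

This is a form of Bernstein's inequality for rational functions, compare Li et al. (1995) and Borwein and Erdélyi (1996). The appendix contains a direct proof.

### 3.3. Proof of Theorem 3: the lower bound on the loss

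Suppose that $f\Psi\in\mathcal T$, that $0\le\Psi<1$ away from the origin, and that

$$\Psi(\theta)=1-A_1\theta_1^2-A_2\theta_2^2+o(\theta_1^2+\theta_2^2),\qquad A_1,A_2>0 .$$

Fix $0<c<4\pi\sqrt{A_1A_2}$ and put $t=1-c/l^2$. The area of $\{\Psi>t\}$ is asymptotic to $\pi c/(l^2\sqrt{A_1A_2})$, so it is below $4\pi^2/l^2$ for large $l$.

On average, a uniformly random translate of $\Gamma_P$ then has fewer than $P^2/l^2\le K$ points in this set. Lemma 4 with $p=f\Psi/t$ gives $e(f)\le t$ for every admissible reduction. Hence

$$\liminf_{l\to\infty} l^2\big(1-e_l^*(f)\big)\ge4\pi\sqrt{A_1A_2}. \tag{2}$$

For general $f>0$, choose

$$\Psi=1-\frac{\min f}{4f}\,(2-\cos\theta_1-\cos\theta_2).$$

This shows that the lower limit is positive.

For separable $f$, choose $\Psi(\theta)=\psi_1(\theta_1)\psi_2(\theta_2)$, where $\psi_i$ comes from Lemma 5(a) applied to $g_i$. The right side of (2) is then at least $(1-\varepsilon)\pi\kappa_1\kappa_2$. Let $\varepsilon\to0$. ∎

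### 3.4. Proof of Theorem 3: the construction

Separability is not needed here. Fix $\varepsilon>0$ and put

$$\alpha_1=\kappa_2/\kappa_1,\qquad \alpha_2=\kappa_1/\kappa_2,\qquad \mathcal Dp=\alpha_1\partial_1^2p(0)+\alpha_2\partial_2^2p(0).$$

Let $\tau_1,\tau_2$ be the measures of Lemma 5(b) for $f(\cdot,0)$ and $f(0,\cdot)$, placed on the two axes. Let $\tau$ be $\alpha_1\tau_1+\alpha_2\tau_2$ plus $\varepsilon$ times the uniform distribution on the torus. By Lemma 5(b),

$$\int p\,d\tau>\mathcal Dp\ge0\quad\text{for all } p\in\mathcal T\setminus\{0\}\text{ with }p\ge0,\ p(0)=0. \tag{3}$$

Define $L(g)=g(0)+\pi l^{-2}\int g\,d\tau$ for $g\in\mathcal T$. Then

$$L(f)=f(0)+\frac\pi{l^2}\big(f(0)\kappa_1\kappa_2+\varepsilon\gamma(0)\big). \tag{4}$$

We construct outputs whose variance under every spectral density $g$ is proportional to $L(g)$. We take $l$ large and then let $P\to\infty$.

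**Step 1: Pairing low frequencies.** Put $D=\operatorname{diag}(\sqrt{\alpha_1},\sqrt{\alpha_2})$, which has determinant one, and $r_0^2=4\pi(1+1/l)/l^2$. Consider the upper half of the ellipse

$$\{rDy:\ 0<r<r_0,\ y\text{ a Euclidean unit vector}\}.$$

To $\theta=rDy$ assign

$$\theta^*=\pm\sqrt{2r_0^2-r^2}\,Dy^\perp,\qquad w=1-\frac{r^2}{2r_0^2},$$

where $y^\perp$ is $y$ rotated by a right angle and the sign puts $\theta^*$ in the upper half plane. Up to null sets, $\theta\mapsto\theta^*$ is an area-preserving bijection from the half ellipse onto the adjacent half annulus. Moreover,

$$w\,\theta\theta^\top+(1-w)\,\theta^*\theta^{*\top}=\frac{r^2(2r_0^2-r^2)}{2r_0^2}\,D^2, \tag{5}$$

and the scalar factor is at most $r_0^2/2$.

Cut the half annulus into polar cells of diameter at most $l^{-2}$. As $P\to\infty$, a cell and its preimage contain the same number of points of $\Gamma_P$, up to $o(P^2)$. So all but $o(P^2)$ of the grid points $\theta$ in the open half ellipse can be given distinct partners $\theta'\in\Gamma_P$ in the open half annulus, within $l^{-2}$ of $\theta^*$. The number of pairs is

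$$J=\frac{(1+1/l)P^2}{2l^2}+o(P^2).$$

Every $p\in\mathcal T$ has gradient zero at the origin. Taylor's formula and (5) therefore give, uniformly over the pairs and over $\max|p|\le1$,

$$wp(\theta)+(1-w)p(\theta')=p(0)+\lambda\,\mathcal Dp+O(l^{-3}),\qquad 0\le\lambda\le r_0^2/4 . \tag{6}$$

**Step 2: Matching all moments.** Split the half torus $[-\pi,\pi)\times(0,\pi)$ into a $\lfloor\sqrt l\rfloor\times\lfloor\sqrt l\rfloor$ array of equal rectangles. Each contains a number of grid points of order $P^2/l$, whereas $J$ has order $P^2/l^2$. We can thus give each pair its own set $\Xi$, consisting of one unused grid point from every rectangle. The $J$ sets $E=\{\theta,\theta'\}\cup\Xi$ are disjoint.

We claim that for all large $l$, uniformly in $P$, each $E$ carries weights $a_\xi\ge0$ with

$$L(g)=\sum_{\xi\in E}a_\xi\, g(\xi)\quad\text{for all }g\in\mathcal T. \tag{7}$$

Suppose this fails along a sequence $l\to\infty$. By Farkas' lemma there are $p_l\in\mathcal T$ with $\max|p_l|=1$, with $p_l\ge0$ on the offending set $E$, and with $L(p_l)<0$. Pass to a subsequence such that $p_l\to p\ne0$.

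The sets $\Xi\cup(-\Xi)$ become dense, so $p\ge0$. Since $L(p_l)\to p(0)$, we also have $p(0)=0$. The left side of (6) is nonnegative for $p_l$, and hence

$$p_l(0)\ge-\frac{\pi}{l^{2}}\big(\mathcal Dp+o(1)\big).$$

Consequently,

$$\frac{l^2}\pi L(p_l)\ge\int p\,d\tau-\mathcal Dp+o(1).$$

By (3) this is eventually positive, a contradiction. This proves (7).

**Step 3: A large space of arrays.** For real arrays on $\{1,\dots,P\}^2$ define

$$\langle v,v'\rangle_g=\frac1{P^2}\sum_{\theta\in\Gamma_P}\hat v(\theta)\overline{\hat v'(\theta)}\,g(\theta).$$

Each set $E$ provides the two arrays

$$x\mapsto\frac{\sqrt2}P\sum_{\xi\in E}\sqrt{a_\xi}\cos(\xi\cdot x),\qquad x\mapsto\frac{\sqrt2}P\sum_{\xi\in E}\sqrt{a_\xi}\sin(\xi\cdot x).$$

By (7), both satisfy $\langle v,v\rangle_g=L(g)$. They are orthogonal for $\langle\cdot,\cdot\rangle_g$ because $g$ is even. Arrays from different sets are orthogonal because the sets $E\cup(-E)$ are disjoint. On the $2J$-dimensional span $V_1$ of all these arrays, we therefore have

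$$\langle v,v'\rangle_g=\frac{L(g)}{L(1)}\langle v,v'\rangle_1\quad\text{for all } g\in\mathcal T. \tag{8}$$

For arrays supported in $Q=\{1,\dots,P-M\}^2$, no frequency of $\hat v\overline{\hat v'}g$ lies in $P\mathbb Z^2\setminus\{0\}$. Hence $\langle v,v'\rangle_g=\sum_{x,y}v(x)v'(y)g_{x-y}$. For a spectral density $g$, this is the actual covariance of the two linear statistics.

**Step 4: An array that carries the mean.** We construct $v_0$ supported in $Q$ with

$$\langle v_0,v_0\rangle_g=L(g)\ \text{ for all } g\in\mathcal T,\qquad \hat v_0(0)/P\to1. \tag{9}$$

Let $m=P-3M-1$. On $\{1,\dots,m\}^2$ put

$$v(x)=\frac1m\Big(1+\sum_\xi c_\xi\cos(\xi\cdot x)\Big),$$

where $\xi$ runs through the atoms of $\tau$, with $\xi$ and $-\xi$ identified. Then $\hat v(0)/P\to1$. Also $\langle v,v\rangle_g$ tends to $g(0)+\sum_\xi\frac12c_\xi^2g(\xi)$, with $\frac12$ replaced by $1$ when $\xi=-\xi$.

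Choose the $c_\xi$ so that this limit is the atomic part of $L$. The remainder is

$$L(g)-\langle v,v\rangle_g=\sum_{|h|\le M}d_hg_h,\qquad d_0\to\pi\varepsilon/l^2,\quad d_h\to0\ \ (h\neq0).$$

An array with the two entries $\sqrt{|d_h|/2}$ and $\operatorname{sgn}(d_h)\sqrt{|d_h|/2}$, placed at lag $h$ from each other, has quadratic form $|d_h|g_0+d_hg_h$. Add one such array for each $h\ne0$. Also add a single entry $(d_0-\sum_{h\ne0}|d_h|)^{1/2}$, which is real for large $P$. These pieces fit into the last $M+1$ rows of $Q$, at distances greater than $M$ from each other and from the support of $v$. Their quadratic forms add up, and the sum $v_0$ satisfies (9).

**Step 5: The reduction.** Let $V_2$ consist of the $v\in V_1$ that vanish outside $Q$ and satisfy $\langle v,v_0\rangle_g=0$ for all $g\in\mathcal T$. These are at most $2MP+\dim\mathcal T$ linear conditions. So $V=V_2\oplus\mathbb Rv_0$ has dimension $K\ge P^2/l^2$ for large $P$, and (8) holds on $V$.

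Extend $v_0$ to a basis $v_0,\dots,v_{K-1}$ of $V$ with $\langle v_k,v_{k'}\rangle_g=L(g)\delta_{kk'}$. Put $W^2=\sum_k\hat v_k(0)^2\ge\hat v_0(0)^2$. After an orthogonal change of basis, all weight sums equal $W/\sqrt K$. Divide by this number to obtain $u_1,\dots,u_K$.

Different translates $Pj+Q$ are at distance greater than $M$. The $u_k$ therefore define a linear de-correlating reduction with $S(g)=KL(g)/W^2$. Its efficiency is

$$e(f)=\frac{W^2}{P^2}\cdot\frac{f(0)}{L(f)} .$$

Letting $P\to\infty$ and using (9) gives $e_l^*(f)\ge f(0)/L(f)$. Now use (4), and let first $l\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 6.** Knowledge of $f$ is used only to obtain the best constant. The reduction is de-correlating for all noise satisfying Assumption 1, and the last formula for the efficiency holds for every spectral density. If we tune the construction to white noise and choose $P$ with $W^2/P^2\ge1-l^{-2}$, one sequence of reductions has loss $O(l^{-2})$ for each $f$ with $f(0)>0$.

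## 4. Exact results for a single filter

The cut-off method applies the same weights at each subblock. We now restrict to linear reductions of this form, with $K=1$ and $P=l$, and call them *filters*. For integers $q\ge2$ put

$$\eta_q=\begin{cases}\cos^2\dfrac{\pi}{2q},&q\text{ even},\\[2mm] 1-\tan^2\dfrac{\pi}{2q},&q\text{ odd}.\end{cases}$$

**Theorem 7.** *(a) Let $l=qM$ with an integer $q\ge2$. The supremum of the white noise efficiency over all de-correlating filters is $\eta_q^2$.*

*(b) Let $M=1$, let $l$ be even, and put $t=\tan^2(\pi/2l)$. If $f(\theta_1,\theta_2)=f(-\theta_1,\theta_2)$, the supremum of $e(f)$ over all de-correlating filters is*

$$\frac{f(0,0)}{f(0,0)+t\,f(\pi,0)+t\,f(0,\pi)+t^2f(\pi,\pi)} .$$

*One sequence of filters approaches this value for all such $f$.*

Table 1 evaluates part (a). Among multiples of $M$, the cut-off method is an optimal filter under white noise exactly for $l=2M$ and $l=3M$. For large $q$ the least loss of a filter is asymptotic to $\pi^2M^2/(2l^2)$. By Theorem 3, insisting on a single filter thus costs a factor $\pi/2$.

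| $l/M$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Cut-off method | 75.0 | 55.6 | 43.8 | 36.0 | 30.6 | 19.0 | 9.8 |
| Infimum over filters | 75.0 | 55.6 | 27.1 | 20.0 | 12.9 | 4.8 | 1.2 |

*Table 1: Loss under white noise, in percent.*

The upper bound in (a) is related to Turán's problem for periodic positive definite functions, where the numbers $\eta_q/2$ occur for odd $q$ (Gorbachev and Manoshina, 2004). It uses only two translates of the frequency grid. Attaining it requires all translates at once.

*Proof.* Let $G=(2\pi/q)\mathbb Z$ and $c=\cos(\pi/q)$. Put $d=-\min_G\cos$, so that $d=1$ for even $q$ and $d=c$ for odd $q$. Then $\eta_q=(c+d)/(1+d)$.

*Upper bound in (a).* The function $p_1(\theta)=(\cos\theta+d)/(c+d)$ is nonnegative on $G$. It satisfies $|p_1|\le1$ on $\pi/q+G$, and $p_1(0)=1/\eta_q$. Apply Lemma 4 with $p(\theta)=p_1(M\theta_1)p_1(M\theta_2)$ and $\omega=(\pi/l,\pi/l)$.

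*Construction.* For $q=2$ the cut-off method attains the bound. Let $q\ge3$, and first let $M=1$.

For each $\omega$, the points $e^{i\theta}$ with $\theta\in\omega+G$ form a regular $q$-gon with inradius $c$. So there is a probability vector $w_\omega$ on $\omega+G$ whose barycenter is the real number $c$. For $\omega=0$ we can put mass $\eta_q$ at $0$ and divide the rest equally among the points with $\cos\theta=-d$.

Let $\mathcal A$ be the set of continuous real functions $R$ on the circle with

$$\sum_{\theta\in\omega+G}R(\theta)=1,\qquad\sum_{\theta\in\omega+G}R(\theta)e^{i\theta}=c\qquad\text{for all }\omega. \tag{10}$$

Each $w_\omega$ extends to a trigonometric polynomial $R_\omega\in\mathcal A$. To see this, interpolate $w_\omega$ using the frequencies $-1,\dots,q-2$. The sums of the interpolant against $1$ and $e^{\pm i\theta}$ are the same on all translates of $G$, so its real part lies in $\mathcal A$.

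Fix $\delta>0$. By continuity, $R_\omega>-\delta$ on all translates close to $\omega+G$. Choose a finite, continuous, $2\pi/q$-periodic partition of unity $(\chi_i)$ subordinate to these neighborhoods, with centers $\omega_i$, such that $\omega_0=0$ and $\chi_0(0)=1$. Then $R=\sum_i\chi_iR_{\omega_i}$ lies in $\mathcal A$, exceeds $-\delta$, and has $R(0)=\eta_q$.

Replace the $\chi_i$ by Fejér means of a common high order. These are still $2\pi/q$-periodic and sum to one. Then replace $R(\theta)$ by $(R(\theta)+R(-\theta))/2$. We obtain an even trigonometric polynomial $R\in\mathcal A$ with $R>-\delta$ and $|R(0)-\eta_q|<\delta$.

By (10), its Fourier coefficients equal $1/q$ at $0$ and $c/q$ at $\pm1$. They vanish at $qj+h$ for $j\neq0$ and $|h|\le1$. By the Fejér–Riesz theorem,

$$\frac{R+\delta}{R(0)+\delta}=|\hat v|^2$$

for a finite real sequence $v$ with sum one. Its autocorrelation $r(h)=\sum_yv(y)v(y+h)$ vanishes at the same lags, and

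$$q\,r(0)\to1/\eta_q,\qquad q\,r(\pm1)\to c/\eta_q\qquad(\delta\to0). \tag{11}$$

The filter $u(x)=v(x_1)v(x_2)$ is therefore de-correlating, and $e(1)=(q\,r(0))^{-2}\to\eta_q^2$.

For general $M$, apply this filter to the averages over disjoint $M\times M$ squares. These form a stationary $1$-dependent field, and the white noise efficiency is unchanged.

*Part (b).* Denote the denominator in (b) by $\Lambda$. Put $B_0=\cos^2(\theta/2)$ and $B_1=\sin^2(\theta/2)$. By its symmetry, $f$ is affine in each of $\cos\theta_1$ and $\cos\theta_2$, so

$$f(\theta)=\sum_{i,j\in\{0,1\}}f(i\pi,j\pi)B_i(\theta_1)B_j(\theta_2).$$

On $\pi/l+G$ we have $B_1\ge tB_0$. Lemma 4 with $p=\Lambda B_0(\theta_1)B_0(\theta_2)$ gives $e(f)\le f(0)/\Lambda$.

Conversely, (11) says that $l\,r(h)\to1+(-1)^ht$ for $|h|\le1$. For $l=2$, the cut-off method satisfies this with equality. Hence

$$l^2S(f)=\sum_h\gamma(h)\,l\,r(h_1)\,l\,r(h_2)\to\Lambda .\qquad∎$$

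## 5. Application to the variance-based test

Fix a linear de-correlating reduction. Let $b=b_n\to\infty$ with $b/n\to0$. Among the indices $j$ whose outputs can be computed from the sample, take a largest square whose side $m$ is a multiple of $b$. Cut it into $b\times b$ equal blocks $B$. Applied to the outputs, the statistic of Görz and Fried (2025) is

$$T_n=\frac1{\sqrt2\,b}\left[\frac{Km^2}{b^2\hat s^2}\sum_B(\bar Z_B-\bar Z)^2-b^2+1\right].$$

Here $\bar Z_B$ are the block means, $\bar Z$ is the overall mean and $\hat s^2$ is the sample variance of the outputs.

**Proposition 8.** *Let Assumption 1 hold with $f(0)>0$ and $\mathrm E|Y_0|^{4+\delta}<\infty$ for some $\delta>0$. Let the location function be $\mu_0+(\sqrt b/n)\mu_1$, where $\mu_0$ is constant and $\mu_1$ is Riemann integrable on $[0,1]^2$. Then*

$$T_n\xrightarrow{\ \mathcal D\ }\mathcal N\left(\frac{e(f)}{\sqrt2\,f(0)}\int\Big(\mu_1-\int\mu_1\Big)^2,\ 1\right).$$

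The proof is in the appendix. The case $\mu_1=0$ shows that the usual critical values remain asymptotically valid for non-Gaussian noise. The shift is proportional to $e(f)$, so Theorems 3 and 7 are also bounds on the local power of this test after a fixed linear reduction.

## 6. Summary

At Gaussian white noise, the cut-off method is optimal among linear reductions with independent outputs and among monotone de-correlating reductions. Linear reductions with uncorrelated outputs can lower its loss from about $2M/l$ to about $\pi M^2/l^2$, and no further. For positive separable spectral densities, the sharp constant is $\pi\kappa_1\kappa_2$.

These bounds concern fixed reductions and do not apply to procedures that estimate the covariances. Our nearly optimal constructions use large windows, and we have not studied their behavior in small images. The sharp constant for nonseparable densities and the case of general nonlinear reductions remain open.

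## Appendix A. Detailed proofs

**Proof of Theorem 1.** We first show that any two outputs depend on sets of pixels at distance greater than $M$.

In case (a), we use the cumulant argument familiar from the Darmois–Skitovich theorem. Let $u,u'$ be the weight arrays of two outputs, and let $0<|h|\le M$. Take $Y_x=\xi_x+t\xi_{x+h}$ with i.i.d. centered uniform $\xi_x$. This noise satisfies Assumption 1, and $\xi_x$ has a nonzero fourth cumulant. Independence makes the mixed fourth cumulant of the outputs vanish, so

$$\sum_x\big(u(x)+tu(x-h)\big)^2\big(u'(x)+tu'(x-h)\big)^2=0\quad\text{for all }t .$$

For each $x$, one of the two factors must vanish identically in $t$. Hence $u(x)u'(x)=u(x)u'(x-h)=0$, as claimed.

In case (b), we follow the idea of Pitt (1982). Monotonicity and equivariance make each $F_k$ Lipschitz. Take Gaussian noise with $\gamma(0)=1$ and $\gamma(h)=(2M+1)^{-2}$ for $0<|h|\le M$. Its covariance matrices are nonsingular. For Lipschitz $F,F'$, the Gaussian covariance identity (see Houdré et al., 1998) states that

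$$\operatorname{Cov}(F(Y),F'(Y))=\int_0^1\sum_{x,y}\gamma(x-y)\,\mathrm E\big[\partial_xF(Y)\,\partial_yF'(Y^t)\big]dt,$$

where $Y^t=tY+\sqrt{1-t^2}\,\tilde Y$ and $\tilde Y$ is an independent copy of $Y$. For two outputs, all terms are nonnegative. For $t<1$, the relevant coordinates of $(Y,Y^t)$ have a positive joint density. A term is therefore strictly positive if $F$ depends on $x$, $F'$ depends on $y$, and $|x-y|\le M$. Zero covariance excludes this.

Now let $A_k$ be the set of pixels on which $F_k$ depends. The planar sets $Pj+A_k+[0,M+1)^2$ are pairwise disjoint. By the Brunn–Minkowski inequality, each has area at least $(\sqrt{\#A_k}+M)^2$. Therefore

$$\sum_k\big(\sqrt{\#A_k}+M\big)^2\le P^2,$$

and some $k$ satisfies $\sqrt{\#A_k}\le P/\sqrt K-M$.

Under standard Gaussian white noise, integration by parts and equivariance give

$$\operatorname{Cov}\Big(F_k(Y),\sum_{x\in A_k}Y_x\Big)=\sum_x\mathrm E\,\partial_xF_k(Y)=1 .$$

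By the Cauchy–Schwarz inequality, the common variance is at least $1/\#A_k$. Hence $e\le(1-M\sqrt K/P)^2\le(1-M/l)^2$. ∎

**Proof of Lemma 5.** Put $a^*(z)=z^Ma(1/z)$ and $B=a^*/a$. Since $a$ has real coefficients, $B$ is a Blaschke product of degree $M$ with $B(1)=1$. Write $B(e^{i\theta})=e^{i\varphi(\theta)}$. Then $\varphi$ is odd, and

$$\varphi'(\theta)=\sum_j\frac{1-|z_j|^2}{|1-z_je^{i\theta}|^2}>0,\qquad\varphi'(0)=B'(1)=\kappa .$$

(a) On the unit circle, $g\cos\varphi=\operatorname{Re}(a^*\bar a)$ is an even trigonometric polynomial of degree at most $M$. So

$$\psi=(1-\varepsilon)\cos^2\frac\varphi2+\varepsilon\Big(1-\frac{\min g}{2g}(1-\cos\theta)\Big)$$

has the required properties.

(b) The equation $B=-1$ has $M$ simple solutions $\zeta_j=e^{i\vartheta_j}\ne1$. They are the roots of the polynomial $a+a^*=a(1+B)$, which has degree $M$.

Let $F$ be a polynomial of degree at most $M$ with $F(1)=0$. Partial fractions give

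$$\frac{F(z)}{(1-z)\,a(z)\,(1+B(z))}=\sum_j\frac{F(\zeta_j)}{(1-\zeta_j)\,a(\zeta_j)\,B'(\zeta_j)\,(z-\zeta_j)} .$$

We have $B'(\zeta_j)=-\varphi'(\vartheta_j)/\zeta_j$ and $(1-\zeta_j)^2=-\zeta_j|1-\zeta_j|^2$. Letting $z\to1$ yields

$$-\frac{F'(1)}{a(1)}=\sum_jw_j\frac{F(\zeta_j)}{a(\zeta_j)},\qquad w_j=\frac2{\varphi'(\vartheta_j)\,|1-\zeta_j|^2}>0 .$$

The choice $F=a(1-B)$ shows that $\sum_jw_j=\kappa/2$.

Given $p$ as in the lemma, write $p(\theta)=|F(e^{i\theta})|^2$ by the Fejér–Riesz theorem. Then $F(1)=0$, and the Cauchy–Schwarz inequality gives

$$p''(0)=2|F'(1)|^2\le\kappa\,g(0)\sum_jw_j\frac{p(\vartheta_j)}{g(\vartheta_j)} .$$

The measure $\tau_g$ with mass $\kappa g(0)w_j/g(\vartheta_j)$ at $\vartheta_j$ therefore has both properties. ∎

**Proof of Proposition 8.** We use the following bound of Chen and Shao (2004). Let $(\xi_j)$ be a centered, finitely dependent field on a finite subset of $\mathbb Z^2$ whose sum has variance one. For $2<r\le3$, the Kolmogorov distance between the sum and $\mathcal N(0,1)$ is at most $C\sum_j\mathrm E|\xi_j|^r$, where $C$ depends only on the range of dependence.

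We may assume $\mu_0=0$ and $\delta\le2$. Split the standardized block means into a centered part and an expectation:

$$\Big(\frac{Km^2}{b^2S(f)}\Big)^{1/2}\bar Z_B=W_B+\Delta_B .$$

By de-correlation, the $W_B$ are uncorrelated with variance exactly one. The outputs are finitely dependent, so the $W_B$ form a $1$-dependent field for large $n$. Their moments of order $4+\delta$ are bounded. This follows by splitting each block sum into a fixed number of sums of independent terms and applying the Marcinkiewicz–Zygmund inequality.

By the quoted bound and the Cramér–Wold device, two neighboring $W_B$ converge jointly to independent standard normal variables. Uniform integrability gives $\operatorname{Var}(W_B^2)\to2$ and $\operatorname{Cov}(W_B^2,W_{B'}^2)\to0$, uniformly by stationarity. A second application of the bound, with $r=2+\delta/2$, gives

$$\frac1{\sqrt2\,b}\sum_B(W_B^2-1)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

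The function $\mu_1$ is bounded and almost everywhere continuous, the weights sum to one, and $m/n\to1/P$. Dominated convergence therefore gives

$$\frac1b\sum_B(\Delta_B-\bar\Delta)^2\to\frac K{P^2S(f)}\int\Big(\mu_1-\int\mu_1\Big)^2,$$

and $K/(P^2S(f))=e(f)/f(0)$.

Three terms remain. The centering term $b^2\bar W^2$ has expectation one. The cross term $\sum_B(\Delta_B-\bar\Delta)W_B$ has variance $O(b)$. Both vanish in probability after division by $b$. Finally, finite dependence and fourth moments give $\hat s^2=S(f)+O_P(1/n)$. Replacing $S(f)$ by $\hat s^2$ thus changes $T_n$ by $O_P(b/n)=o_P(1)$. ∎
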